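# Going Viral on a Minimal Budget: Critical Exponents of Resource-Constrained Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the phase transition of the controlled multi-type branching process of Mannor and Xu, in which the number of individuals allowed to reproduce is bounded by a linear function of the population. We assume that the offspring laws have exponential moments, an atom at zero and supports that generate the lattice, and that the unconstrained process is supercritical.

When the budget exceeds its critical value by $\epsilon$, the optimal growth rate is always of order $\epsilon$. The best chance of survival depends instead on an *instability order* $d\in\{0,1,2,\dots,\infty\}$, computed from a linear program and a Jordan form. For $d\ge2$, even odds of survival require an initial population of order $\epsilon^{-(2-1/d)}$, and a fixed large population survives with probability $\exp(-\Theta(\epsilon^{-(1-1/d)}))$. For $d=0$, these quantities are of order $\epsilon^{-1}$ and $\epsilon^{\gamma+o(1)}$, with an explicit $\gamma>1$ that depends on the arithmetic of the critical budget. For $d=1$, the required population is of order $\epsilon^{-1}$, and we bound the probability between two powers of $\epsilon$. Parallel results describe the extinction time at the critical budget. Every value of $d$ occurs.

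## 1. Introduction

We study the largest achievable *probability of survival* of a multi-type branching process whose controller pays for every individual allowed to reproduce. In the marketing interpretation, a firm spends a fraction $\beta$ of its revenue on coupons, and only customers who receive a coupon recruit new customers.

Mannor and Xu [9] introduced this model and asked for the smallest budget, $\beta_c$, beyond which the population can grow. They proved that a fixed mixture of types attains the optimal growth rate. They also proved that extinction is certain when this rate is negative, and that survival from a large enough population is possible when it is positive. This leaves open how large is large enough, how likely survival is, and what happens at $\beta_c$ itself. Two examples show that the growth rate does not determine the answers. Throughout, $\epsilon=\beta-\beta_c$.

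### 1.1. Example 1: Two Markets with the Same Critical Budget

Suppose that there are two types, that every customer brings revenue $1$, and that a coupon costs $1$. A type-$j$ customer with a coupon recruits independent Poisson numbers of type-$i$ customers, with means $R_{ij}$. Compare

$$R'=\begin{pmatrix}1/2&1/2\\4&3\end{pmatrix},\qquad R''=\begin{pmatrix}1/2&3/2\\4&1\end{pmatrix}.$$

Both markets have $\beta_c=1/4$ and an optimal growth rate of order $\epsilon$. In the first, the firm needs order $1/\epsilon$ initial customers for even odds of going viral, and a fixed large seed succeeds with probability $\epsilon^{38/11+o(1)}$. In the second, it needs order $1/\epsilon^2$ customers, and a fixed large seed succeeds with probability $e^{-\Theta(1/\epsilon)}$, even under the best policy.

### 1.2. Example 2: Indivisible Coupons

Now take one type, unit revenue, and Poisson offspring of mean $R>1$, so that $\beta_c=1/R$. For an uncontrolled process, Haldane's approximation gives a survival probability of order $\epsilon$. Here it is $\epsilon^{2+o(1)}$ when $R=2$, and $\epsilon^{1+R+o(1)}$ when $R$ is irrational. The fraction of a coupon left unspent in each round changes the exponent.

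### 1.3. Remarks on Modeling Assumptions and Objectives

We use the stochastic model of [9], with unit selection costs, and add an aperiodicity assumption on the offspring laws. Policies may be randomized and may depend on the whole history. We do not assume that the optimal mixture is unique, non-degenerate or stable.

### 1.4. Overview of the Paper

The table summarizes our results. The *critical mass* is the smallest population that can survive with probability at least $1/2$. The last two columns refer to a fixed, sufficiently large initial population.

| Instability order | Critical mass | Survival forever at $\beta_c+\epsilon$ | Survival to time $t$ at $\beta_c$ |
|---|---|---|---|
| $d=0$ | $\Theta(\epsilon^{-1})$ | $\epsilon^{\gamma+o(1)}$ | $t^{-\gamma+o(1)}$ |
| $d=1$ | $\Theta(\epsilon^{-1})$ | $\epsilon^{\Theta(1)}$ | $t^{-\Theta(1)}$ |
| $2\le d<\infty$ | $\Theta(\epsilon^{-(2-1/d)})$ | $\exp(-\Theta(\epsilon^{-(1-1/d)}))$ | $\exp(-\Theta(t^{1-1/d}))$ |
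| $d=\infty$ | $\Theta(\epsilon^{-2})$ | $\exp(-\Theta(1/\epsilon))$ | $\exp(-\Theta(t))$ |

The intuition is as follows. A population of size $N$ receives noise of size $\sqrt N$ in each round. If the controller wastes nothing, a Jordan block of size $d$ on the unit circle turns this noise into a deviation of size $\sqrt N\,T^{d-1/2}$ after $T$ rounds. A correction is therefore needed every $T\approx N^{1/(2d-1)}$ rounds, and it costs about $\sqrt{NT}$ individuals. In the same time the excess budget earns $\epsilon NT$. The two balance at $N\approx\epsilon^{-(2-1/d)}$.

Section 2 formulates the problem, Section 3 states the results, and Section 4 works out the examples. Sections 5–7 contain the proofs, and Section 8 concludes.

### 1.5. Related Work

The closest work is [9]. The related model of Bruss and Duerinckx [3] concerns survival criteria under different rules for sharing resources.

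For a *given* one-dimensional process, it is well known that a bounded drift changes the critical survival exponent by twice the ratio of drift to variance. This goes back at least to Vatutin's work on emigration [12]; see [4, 16]. Our formula for $\gamma$ has this form, and its proof uses the power test functions of that literature. The additional work is to identify the drift and variance under optimal control. For several types and a prescribed mechanism, Adam [1] and Fritsch, Villemonais and Zalduendo [5] give extinction criteria. Barczy et al. [2] give a diffusion limit when the mean dynamics are stable.

Our partition of the types is analogous to the one used for restless bandits [13, 14]. Hong et al. [7] showed that local instability forces a gap of order $N^{-1/2}$ from the linear relaxation in a class of such problems. Our argument for $d=\infty$ exploits the same tradeoff. Locally linear control with a rounding error appears in [8]. Those papers concern average reward in a population of fixed size.

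Measuring waste by dual prices is the value-loss method of turnpike theory [10]. The idea of steering a marginally stable system with small inputs is classical [11]. To our knowledge, the classification above and the estimates in Proposition 1 and Lemma 4 that give its intermediate exponents are new.

## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the $L_1$ norm, $\preceq$ for the coordinatewise order, $e_j$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Sets used as subscripts denote subvectors and submatrices.

The constants $c,C>0$ may change from line to line. They may depend on the model and on parameters already fixed, but not on $\epsilon$, the time, the state or the policy. We write $f\asymp g$ if $cg\le f\le Cg$.

### 2.2. The Controlled Process

There are $K$ types and a revenue vector $p\succ0$. Given the population $Z_t\in\mathbb Z_+^K$, the controller selects an integer vector $S_t\in\phi_\beta(Z_t)$, where

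$$\phi_\beta(z)=\{s\in\mathbb R^K:\ 0\preceq s\preceq z,\ \|s\|\le\beta\,p\cdot z\}.\tag{1}$$

Each selected type-$j$ individual produces an independent copy of a random vector $\xi_j\in\mathbb Z_+^K$, and $Z_{t+1}$ is the sum of these copies. Let $R$ be the matrix with columns $\mathbb E\xi_j$, and let $\zeta_{t+1}=Z_{t+1}-RS_t$. The set $\phi_\beta(z)$ increases with $z$ and $\beta$, so a policy may always ignore surplus individuals or budget.

**Assumption.** For every $j$, $\|\xi_j\|$ has a finite exponential moment, $\mathbb P(\xi_j=0)>0$, and the support of $\xi_j$ generates the group $\mathbb Z^K$. The spectral radius $\rho$ of $R$ exceeds $1$.

This assumption is in force throughout. It implies that $R$ has positive entries and that each $\xi_j$ has a positive definite covariance matrix.

### 2.3. The Critical Budget and the Instability Order

Define

$$\beta_c=\min\{\|s\|:\ 0\preceq s\preceq Rs,\ p\cdot Rs=1\}
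=\max\{\beta:\ y\succeq0,\ R^\top(y+\beta p)\preceq\mathbf 1+y\}.\tag{2}$$

The two linear programs are dual, and a Perron vector of $R$ is feasible for the first. Take $s^*$ in the relative interior of the primal optimal set, and let $x^*=Rs^*\succ0$. Divide the types into *high*, *marginal* and *low* types:

$$H=\{j:s_j^*=x_j^*\},\qquad M=\{j:0<s_j^*<x_j^*\},\qquad L=\{j:s_j^*=0\}.$$

These sets do not depend on the choice of $s^*$. By the strict complementarity theorem [6], there is an optimal $y$ for which $v=y+\beta_cp$ and $a=R^\top v$ satisfy

$$a_j=1+y_j>1\ \text{ on }H,\qquad a_j=1\ \text{ on }M,\qquad a_j<1\ \text{ on }L,\qquad y_j=0\ \text{ off }H.\tag{3}$$

We call $V(z)=v\cdot z$ the *value* of $z$, and rescale $s^*$ so that $V(x^*)=1$. Note that $V(z)\asymp\|z\|$ on $\mathbb R_+^K$.

Suppose that $M\ne\emptyset$. Then $R_{HH}s_H^*\prec s_H^*$, so $I-R_{HH}$ is invertible and (3) determines $y$. Fix $m\in M$ and set

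$$D=R_{HH}-R_{Hm}a_H^\top,\qquad U=\operatorname{span}\{R_{Hj}-R_{Hm}:j\in M\},\qquad W=\sum_{k\ge0}D^kU.\tag{4}$$

Let $\bar D$ be the map induced by $D$ on $\mathbb R^H/W$. It does not depend on $m$. It propagates those deviations that cannot be corrected by exchanging one marginal type for another. If $|M|=1$, then $\bar D=D$.

**Definition 1.** The **instability order** $d$ is defined as follows.

1. If $M=\emptyset$, or $\bar D$ has an eigenvalue of modulus greater than $1$, then $d=\infty$.
2. Otherwise, $d$ is the size of the largest Jordan block of $\bar D$ whose eigenvalue has modulus $1$. If there is no such block, then $d=0$.

Put $\nu=2-1/d$ for $d\ge1$, with $1/\infty=0$, and $\nu=1$ for $d=0$.

Finally, let $u_\epsilon(z)$ be the supremum over policies of $\mathbb P_z(Z_t\ne0\text{ for all }t)$ at budget $\beta_c+\epsilon$. Let $Q_t(z)$ be the supremum of $\mathbb P_z(Z_t\ne0)$ at budget $\beta_c$. The **critical mass** is $N_\epsilon=\min\{\|z\|:u_\epsilon(z)\ge1/2\}$.

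## 3. Main Results

Below, $n_0$ is a constant depending only on the model. Some such threshold is needed, because a very small population may be unable to afford any reproduction.

### 3.1. Unstable Mixtures

**Theorem 1 (Essential Singularities).** *Let $2\le d\le\infty$. For all sufficiently small $\epsilon>0$, the following hold.*

1. *If $\|z\|\le c\epsilon^{-(2-1/d)}$, then $u_\epsilon(z)\le\exp(-c\epsilon^{-(1-1/d)})$.*
2. *If $\|z\|\ge n_0$, then $u_\epsilon(z)\ge\exp(-C\epsilon^{-(1-1/d)})$.*
3. *If $\|z\|\ge C\epsilon^{-(2-1/d)}$, then $u_\epsilon(z)\ge1-C/(\epsilon\|z\|)$.*

*In particular, $N_\epsilon\asymp\epsilon^{-(2-1/d)}$. Moreover, for each fixed $z$ with $\|z\|\ge n_0$,*

$$-\ln Q_t(z)\asymp t^{1-1/d}\qquad\text{as }t\to\infty.$$

### 3.2. Stable and Neutral Mixtures

Let $\sigma^2(s)=\sum_js_j\operatorname{Var}(v\cdot\xi_j)$. Let $\sigma_*^2$ be the maximum of $\sigma^2(s)/V(Rs)$ over the primal optimal solutions of (2). Let $q$ be the least positive integer with $q\beta_cp\in\mathbb Z^K$, and put $q=\infty$ if there is none. Define

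$$\gamma=1+\frac{1-1/q}{\sigma_*^2}.\tag{5}$$

Testing (2) with a Perron vector and using $\rho>1$ shows that $\beta_cp_j<1$ for some $j$. Hence $q\ge2$ and $\gamma>1$.

**Theorem 2 (Power Laws).** *Let $d\le1$. Then $N_\epsilon\asymp1/\epsilon$. For each fixed $z$ with $\|z\|\ge n_0$, the following hold as $\epsilon\downarrow0$ and $t\to\infty$.*

1. *If $d=0$, then $u_\epsilon(z)=\epsilon^{\gamma+o(1)}$ and $Q_t(z)=t^{-\gamma+o(1)}$.*
2. *If $d=1$, then $\epsilon^C\le u_\epsilon(z)\le\epsilon^{\gamma-o(1)}$ and $t^{-C}\le Q_t(z)\le t^{-\gamma+o(1)}$.*

Under our assumption, therefore, extinction is certain at $\beta_c$, and the classical orders $\epsilon$ and $1/t$ never occur.

The policy of [9, Section 7] selects a rounded multiple of one growth-optimal sub-population in every round. It can be exponentially worse than the best policy, as the next result shows when $d=0$.

**Corollary 1 (Cost of a Fixed Mixture).** *Suppose that $|M|=1$ and $H\ne\emptyset$. For small $\epsilon>0$ and $\|z\|\le c\epsilon^{-2}$, the policy of [9] survives with probability at most $e^{-c/\epsilon}$, whatever the value of $d$.*

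### 3.3. Every Order Occurs

**Theorem 3.** *Let $p=\mathbf 1$. Every finite order $d\ge1$ occurs with $K=d+1$ types. The orders $0$ and $\infty$ each occur on a nonempty open set of $2\times2$ reproduction matrices.*

## 4. Numerical Examples

Let $K=2$ and $p=\mathbf 1$. Suppose that $R_{11}<1$ and that the column sums satisfy $c_1>c_2$. Put $s=(R_{12},1-R_{11})^\top$. Then $(Rs)_1=s_1$, and $(Rs)_2>s_2$ because $\rho>1$. Substitution into (2) and (3) gives $H=\{1\}$, $M=\{2\}$ and

$$\beta_c=\frac{\|s\|}{\|Rs\|},\qquad y_1=\frac{c_1-c_2}{\|Rs\|},\qquad D=R_{11}-(1+y_1)R_{12}.\tag{6}$$

Thus $d$ equals $0$, $1$ or $\infty$ according as $D>-1$, $D=-1$ or $D<-1$.

Both matrices of Example 1 have $\beta_c=1/4$ and $v=(1/2,1/4)^\top$. For $R'$ we find $D=-1/8$, $q=4$ and $\sigma_*^2=11/36$, so $\gamma=38/11$. For $R''$ we find $D=-11/8$, so $d=\infty$. The cell-cycle matrix of [9] has $\beta_c\approx0.552$ and $D\approx0.05$, so its order is $0$.

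In Example 2, $H=\emptyset$ and $v=\sigma_*^2=1/R$. Hence $\gamma=1+R(1-1/q)$, where $q$ is the denominator of $1/R$.

## 5. Proof of Theorem 1

We first express the waste of an action as a loss of value. We then show that every policy must incur losses, which gives the upper bounds. Finally, we construct a policy whose losses are of the same order. Standard estimates on the noise are collected in Lemma 6 of the Appendix. Throughout, $\epsilon\ge0$ is small.

### 5.1. Loss of Value

For $s\in\phi_\beta(z)$, define $\ell(z,s)=V(z)+\epsilon\,p\cdot z-V(Rs)$. By (3),

$$\ell(z,s)=\sum_{j\in H}y_j(z_j-s_j)+\sum_{j\in L}(1-a_j)s_j+\big(\beta\,p\cdot z-\|s\|\big).\tag{7}$$

Every term is nonnegative. Hence $z_H-s_H$, $s_L$, $\beta_cp\cdot z-\|s\|$ and $V(z)-V(Rs)$ are all $O(\ell+\epsilon V(z))$. We write $V_t=V(Z_t)$ and $\ell_t=\ell(Z_t,S_t)$.

**Lemma 1.** *If $M\ne\emptyset$, the linear map $Y(z)=z_H-V(z)x_H^*$ is onto $\mathbb R^H$, and for $s\in\phi_\beta(z)$,*

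$$Y(Rs)\equiv DY(z)+O(\ell+\epsilon V(z))\pmod U.\tag{8}$$

*Proof.* The map is onto because $z_m$ changes $V(z)$ without changing $z_H$. By (3), $\sum_{j\in M}s_j=V(Rs)-a_H\cdot s_H-a_L\cdot s_L$. Therefore

$$(Rs)_H\equiv Ds_H+V(Rs)R_{Hm}+O(\|s_L\|)\pmod U.$$

For $s=s^*$ this reads $x_H^*\equiv Dx_H^*+R_{Hm}$. Subtracting $V(Rs)$ times this relation gives $Y(Rs)\equiv D(s_H-V(Rs)x_H^*)+O(\|s_L\|)$. Now apply (7). ∎

### 5.2. Upper Bounds

**Lemma 2 (Drift Criterion).** *Fix $N_0$ and a function $f\ge1$ such that $f(Z_1)$ is integrable under every action. Let $\kappa\in(0,1)$. Suppose that each $z$ with $N_0\le V(z)\le N$ has an integer $1\le T(z)\le\bar T$ such that $\mathbb E_zf(Z_{T(z)})\le(1-\kappa)f(z)$ under every policy. Then, under every policy,*

$$\mathbb P_z(Z_t\ne0)\le Cf(z)\Big[\frac1{\inf_{V>N}f}+e^{-c\kappa\lfloor t/\bar T\rfloor}\Big].$$

*The constants do not depend on $N$, $\kappa$ or $\bar T$. The same implication holds for a single stationary policy.*

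*Proof.* There are finitely many states with $V(z)<N_0$. Set $T(z)=1$ at these states. Under every action there, $\mathbb E_zf(Z_1)\le C$ and $\mathbb P_z(Z_1=0)\ge c$. For a large constant $C'$, the function $\Phi=(f+C')\mathbf 1_{z\ne0}$ therefore satisfies $\mathbb E_z\Phi(Z_{T(z)})\le(1-c\kappa)\Phi(z)$ whenever $V(z)\le N$.

Divide time into consecutive blocks of these lengths, and stop at the first block boundary where $V>N$. The probability of stopping is at most $\Phi(z)/\inf_{V>N}f$. The probability of being alive and not stopped after $k$ blocks is at most $(1-c\kappa)^k\Phi(z)$. Take $k=\lfloor t/\bar T\rfloor$. ∎

**Proposition 1 (Unavoidable Losses).** *Let $2\le d\le\infty$ and $b=1-1/\nu$. There are constants $\eta,N_0>0$ and a function $\Psi$ with $V/2\le\Psi\le V$ such that $f=\exp(\eta\Psi^b)$ has the following property. If $N_0\le V(z)\le c\epsilon^{-\nu}$, then for some integer $1\le T(z)\le CV(z)^{1/(2d-1)}$,*

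$$\mathbb E_zf(Z_{T(z)})\le(1-c)f(z)\qquad\text{under every policy.}$$

*When $\epsilon=0$, there is no upper restriction on $V(z)$.*

*Proof.* Write $N=V(z)$.

**Case 1: $d=\infty$.** There are a nonzero complex linear functional $\varphi$ and a number $\omega>1$ such that every feasible action satisfies

$$|\varphi(Rs)|\ge\omega|\varphi(z)|-C(\ell+\epsilon N+1).\tag{9}$$

If $M\ne\emptyset$, compose $Y$ with a left eigenvector of $\bar D$ whose eigenvalue has modulus $\omega>1$, and use (8). If $M=\emptyset$, take $\varphi(z)=\beta_cp\cdot z-\sum_{j\in H}z_j$. This is $O(\ell+\epsilon N)$ by (7), so (9) holds with $\omega=2$. It is nonzero because $L\ne\emptyset$: otherwise $Rs^*=s^*$, contradicting $\rho>1$.

By Jensen's inequality and Lemma 6(b), $\mathbb E|\varphi(Z_1)|$ is at least both $|\varphi(Rs)|$ and $c\sqrt{\|s\|}$. Averaging these bounds with weights $1/\omega$ and $1-1/\omega$ gives

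$$\mathbb E|\varphi(Z_1)|\ge|\varphi(z)|+c\sqrt{\|s\|}-C(\ell+\epsilon N+1).$$

Let $\Psi=V-\kappa|\varphi|$ for a small constant $\kappa>0$. Then

$$\mathbb E\Psi(Z_1)\le\Psi(z)-\ell/2-c\sqrt{\|s\|}+C(\epsilon N+1)\le\Psi(z)-c\sqrt N.$$

The last step uses $\ell+V(Rs)\ge N$ and $N_0\le N\le c\epsilon^{-2}$.

Since $\Psi$ is Lipschitz, Lemma 6(a) shows that $|\Psi(Z_1)-\mathbb E\Psi(Z_1)|/\sqrt N$ has a uniformly bounded exponential moment. Thus, for $0\le\lambda\le c/\sqrt N$,

$$\mathbb Ee^{\lambda(\Psi(Z_1)-\Psi(z))}\le e^{-c\lambda\sqrt N+C\lambda^2N}.$$

Take $\lambda=\eta/(2\sqrt{\Psi(z)})$ with $\eta$ small. Concavity of the square root proves the claim with $T(z)=1$.

**Case 2: $2\le d<\infty$.** Take $\Psi=V$, and put

$$T=\lceil AN^{1/(2d-1)}\rceil,\qquad\Delta=\sqrt{NT},\qquad\mathcal L=\sum_{t=0}^T\ell_t.$$

For fixed $A$, we have $\Delta\asymp N^{1/\nu}=o(N)$ and $T=o(\Delta)$. We claim that if $A$ is large, $\kappa$ is small, $N\ge N_0$ and $\epsilon\Delta\le\kappa$, then

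$$\mathbb P(\mathcal L>\kappa\Delta)\ge c.\tag{10}$$

Let $\tau$ be the first $t$ at which $|V_t-N|>N/2$ or $\sum_{i\le t}\ell_i>\kappa\Delta$. For $t<\tau$ we have $V(RS_t)\ge N/4$, and so $\|S_t\|\asymp N$. The Jordan form of $\bar D$ provides a complex functional $\varphi$, vanishing on $W$, with $\|\varphi D^k\|\asymp k^{d-1}$ for $k\ge1$. Define

$$\Xi=\varphi D^TY(z)+\sum_{t<T\wedge\tau}\varphi D^{T-1-t}Y(\zeta_{t+1}),\qquad\Sigma=T^{d-1}\Delta\ge AN.$$

On $\{\tau>T\}$, iterating (8) gives $\Xi=\varphi Y(Z_T)+O(T^{d-1}(\kappa\Delta+\epsilon NT))$. Hence $|\Xi|\le C(A^{-1}+\kappa)\Sigma$ on this event.

Suppose that $\mathbb P(\tau>T)\ge1/2$, and let $w=|\varphi D^TY(z)|^2$. Lemma 6 and Burkholder's inequality give

$$\mathbb E|\Xi|^2\ge w+c\Sigma^2,\qquad\mathbb E|\Xi|^4\le C(w+\Sigma^2)^2.$$

By the Paley–Zygmund inequality, $\mathbb P(|\Xi|\ge c\Sigma)\ge c$. None of these constants depends on $A$ or $\kappa$. For large $A$ and small $\kappa$, this event is therefore contained in $\{\tau\le T\}$. So $\mathbb P(\tau\le T)\ge c$, whether or not $\mathbb P(\tau>T)\ge1/2$.

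Up to time $T\wedge\tau$, the total drift of $V_t$ is $O(\Delta)=o(N)$, and its martingale part has variance $O(NT)$. Hence $\mathbb P(|V_{T\wedge\tau}-N|>N/2)=O(T/N)=o(1)$. This proves (10).

Next let $\epsilon\le\lambda\le1/\Delta$. Conditionally on the history up to and including $S_t$, Lemma 6(a) gives

$$\mathbb Ee^{\lambda V_{t+1}}\le e^{\lambda(1+C\lambda)V(RS_t)}\le e^{\lambda(1+C\lambda)V_t-\lambda\ell_t}.$$

Iterate this backwards from $t=T$, replacing $\lambda$ by $\lambda(1+C\lambda)$ at each step. Since $\lambda T=o(1)$, the parameter stays between $\lambda$ and $\lambda(1+C\lambda T)$. We obtain

$$\mathbb Ee^{\lambda(V_{T+1}-N+\mathcal L)}\le e^{C\lambda^2\Delta^2}.$$

For $\epsilon\le\lambda\le1/(2\Delta)$, the Cauchy–Schwarz inequality and (10) now yield

$$\mathbb Ee^{\lambda(V_{T+1}-N)}\le e^{C\lambda^2\Delta^2}\big(\mathbb Ee^{-2\lambda\mathcal L}\big)^{1/2}\le e^{C\lambda^2\Delta^2-c\lambda\Delta}.$$

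Take $\lambda=\eta bN^{-1/\nu}$, so that $\lambda\Delta\asymp\eta$, with $\eta$ small. The conditions $\epsilon\le\lambda$ and $\epsilon\Delta\le\kappa$ hold when $N\le c\epsilon^{-\nu}$. Concavity of $x^b$ proves the claim with $T(z)=T+1$. ∎

### 5.3. A Policy with Matching Losses

This subsection applies to every $d$, and we write $\bar d=\max\{d,1\}$. The first step is a linear selection rule that loses no value.

**Lemma 3.** *If $d<\infty$, there is a linear map $\Gamma$ on $\mathbb R^K$ such that*

$$\Gamma x^*=s^*,\qquad(\Gamma z)_H=z_H,\qquad(\Gamma z)_L=0,\qquad\mathbf 1\cdot\Gamma z=\beta_c\,p\cdot z.$$

*The matrix $B=R\Gamma$ fixes $x^*$ and preserves $V$. Its restriction to $\ker V$ has the same Jordan blocks as $\bar D$ at all nonzero eigenvalues.*

*Proof.* The pole assignment theorem [15] states that linear feedback can give a controllable system any characteristic polynomial. By (4), the system on $W$ with matrix $D$ and inputs in $U$ is controllable. So there is a linear map $G_0:\mathbb R^H\to U$ such that $D+G_0$ is nilpotent on $W$. Write $G_0w=(RGw)_H$, where $G$ is linear and $Gw$ is supported on $M$ with zero sum. Regarding $\mathbb R^H$ as a subspace of $\mathbb R^K$, put

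$$\Gamma_0w=w-(a_H\cdot w)e_m+Gw.$$

Define $\Gamma z=\Gamma_0z_H$ on $\ker V$, and $\Gamma x^*=s^*$. For $z\in\ker V$, (3) gives $\mathbf 1\cdot\Gamma z=-y\cdot z=\beta_cp\cdot z$. Also, $V(R\Gamma_0w)=a\cdot\Gamma_0w=0$. The stated identities follow.

The two compositions of $R\Gamma_0:\mathbb R^H\to\ker V$ and $z\mapsto z_H$ are $B|_{\ker V}$ and $D+G_0$. They therefore have the same Jordan blocks at nonzero eigenvalues. Finally, $D+G_0$ is nilpotent on $W$ and induces $\bar D$ on the quotient. ∎

The next lemma shows that deviations can be confined *surely* while the total correction over $T$ rounds is only of order $\sqrt T$.

**Lemma 4 (Confinement).** *Let $d<\infty$. There is a constant $C_1$ with the following property. For $T\ge1$, $\sigma_0>0$ and $r\ge C_1\sigma_0T^{\bar d-1/2}$, there is a rule $h_t=h_t(\zeta_1,\dots,\zeta_t)$ such that the solution of*

$$X_0=0,\qquad X_t=BX_{t-1}+\zeta_t+h_t$$

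*satisfies $\max_{t\le T}\|X_t\|\le r$ and $X_T=0$ for every input. If the $\zeta_t$ are martingale differences with conditional second moments at most $\sigma_0^2$, then $\sum_{t\le T}\|h_t\|$ has $L^2$ norm at most $C_1\sigma_0\sqrt T$.*

*Proof.* **Step 1: a linear rule.** For each $n\ge1$ there are real matrices $F_{n,0},\dots,F_{n,n-1}$ with

$$\|F_{n,k}\|\le C/n,\qquad B^{n-1}+\sum_{k=0}^{n-1}B^{n-1-k}F_{n,k}=0.\tag{11}$$

For $n\le\bar d$, take $F_{n,0}=-I$ and the others zero. For $n>\bar d$, work on each Jordan block and take real parts at the end. On a block whose eigenvalue is inside the unit circle, take $F_{n,n-1}=-B^{n-1}$ and the others zero.

Any other block is $\omega J$, with $|\omega|=1$ and $J$ unipotent, and $(I-J^{-l})^{\bar d}=0$ for every integer $l$. Expand this identity and average it over $1\le l\le(n-1)/\bar d$. The result is $I=\sum_{k=1}^{n-1}c_kJ^{-k}$. Here $|c_k|\le C/n$, because each $k$ arises from at most $\bar d$ values of $l$. Take $F_{n,k}=-c_k\omega^kI$, with $c_0=0$.

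The linear rule is $h_t=\sum_{i\le t}F_{T-i+1,\,t-i}\,\zeta_i$. By (11), it gives $X_T=0$. For martingale differences, it satisfies

$$\mathbb E\Big(\sum_t\|h_t\|\Big)^2\le C\sigma_0^2T,\qquad\mathbb E\max_t\|X_t\|^2\le C\sigma_0^2T^{2\bar d-1}.\tag{12}$$

Indeed, orthogonality gives $\mathbb E\|h_t\|^2\le C\sigma_0^2/(T-t+1)$, and Minkowski's inequality proves the first bound. The contribution of the $h_i$ to $X_t$ is at most $CT^{\bar d-1}\sum_i\|h_i\|$. On a block $\omega J$, summation by parts bounds the contribution of the $\zeta_i$ by

$$CT^{\bar d-1}\max_{t\le T}\Big\|\sum_{i\le t}\omega^{-i}\zeta_i\Big\|.$$

On a block inside the unit circle, the same bound holds with $\omega=1$. Doob's inequality completes the proof of (12).

**Step 2: enforcing the bound.** We use induction on $T$. For $T<4$, take $h_t=-\zeta_t$.

For $T\ge4$, let $X^{(k)}$ be the whole trajectory produced by the linear rule from the input $(\zeta_1,\dots,\zeta_k,0,\dots,0)$. Let $\tau$ be the first $k$ with $\max_t\|X_t^{(k)}\|>r/2$, or $\infty$ if there is none. This is a stopping time. Applying (12) to the input stopped at $\tau$ gives $\mathbb P(\tau\le T)\le C/C_1^2$. We add together three corrections.

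- The inputs before $\tau$ are handled by the linear rule, which runs until time $T$.
- The input $\zeta_\tau$ is cancelled at once.
- The times after $\tau$ are divided into at most eight intervals of length at most $T/4$. The inputs in each interval are handled by the induction hypothesis, with radius $r/2$.

The last step is allowed because $4^{\bar d-1/2}\ge2$. By superposition, $\|X_t\|\le r$ and $X_T=0$.

By (11), the first two corrections cost at most $C\|\zeta_\tau\|\mathbf 1_{\tau\le T}$ more than the linear rule applied to the input stopped at $\tau$. Since $\max_t\|\zeta_t\|^2\le\sum_t\|\zeta_t\|^2$, their total has $L^2$ norm at most $C\sigma_0\sqrt T$. Conditioning at $\tau$ shows that the third has $L^2$ norm at most

$$\mathbb P(\tau\le T)^{1/2}\cdot8C_1\sigma_0\sqrt{T/4}\le C\sigma_0\sqrt T.$$

The constants $C$ do not depend on $C_1$, so a large $C_1$ closes the induction. ∎

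Let $s^\circ$ be the Perron vector of $R$ with $\|s^\circ\|=p\cdot x^*/2$. Put $\hat x=x^*+\epsilon s^\circ$ and $\hat s=s^*+\epsilon s^\circ$. Then

$$\hat s\in\phi_\beta(\hat x),\qquad R\hat s=\hat x+\epsilon(\rho-1)s^\circ.\tag{13}$$

Together with (7), this shows that the optimal growth rate is of order $\epsilon$.

For small $\delta\ge0$, let $\mathbb P^\delta$ be the law with tilted offspring distributions from Lemma 6(d). Its mean matrix is $(1+\delta)R$. This lets us treat an excess budget and a run of good luck in the same way.

**Lemma 5 (Doubling).** *Let $A_0$ be a large constant, let $\mu=\epsilon+\delta>0$ be small, and let $N\ge A_0\mu^{-\nu}$. There are a time $t_*\asymp1/\mu$ and a policy, selecting at most $CN$ individuals per round, such that from any $Z_0\succeq N\hat x$,*

$$\mathbb P^\delta(Z_{t_*}\succeq2N\hat x)\ge1-C/(\mu N).$$

*Here $C$ does not depend on $A_0$.*

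*Proof.* Suppose first that $d<\infty$. The inequalities defining $M$ are strict. So there is $\eta_0>0$ such that $\|X\|\le\eta_0n$ implies $nx^*+X\succeq nx^*/2$ and $ns^*+\Gamma X\in\phi_{\beta_c}(nx^*+X)$. By the normalization of $s^\circ$,

$$n\hat s+\Gamma X\in\phi_\beta(n\hat x+X)\qquad\text{whenever }\|X\|\le\eta_0n.\tag{14}$$

Let $T=\lceil\mu^{-1/\bar d}\rceil$. Then $\mu T\le2$, $T^{2\bar d-1}\le CN/A_0$ and $\mu^2NT\ge A_0$. In this proof, let $\zeta_t=Z_t-(1+\delta)RS_{t-1}$. On consecutive blocks of $T$ rounds, define $h_t$ and $X_t$ by Lemma 4, with $\sigma_0^2=CN$ and $r=\eta_0N/2$. This radius is admissible for large $A_0$.

If $d=\infty$, take instead $T=1$, $h_t=-\zeta_t$ and $X_t=0$. Then $\Gamma$ and $B$ are not needed, (14) reduces to (13), and $\mu^2NT\ge A_0$ still holds.

For a small constant $c_0\le1/4$ and a large constant $C_0$, put

$$n_t=N+c_0\mu Nt-C_0\sum_{i=1}^t(1+\|h_i\|).$$

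Let $t_*$ be the first multiple of $T$ with $c_0\mu t_*\ge3$. Then $n_t\le5N$ for $t\le t_*$. The policy selects

$$S_t=\lfloor n_t\hat s+\Gamma X_t\rfloor$$

until $n_t$ first falls below $N/2$, and selects nobody from then on.

We claim that $Z_t\succeq n_t\hat x+X_t$ while the policy is active. If this holds at time $t$, then $S_t$ is feasible by (14), and $\|S_t\|\asymp N$. By (13),

$$Z_{t+1}\succeq n_t\hat x+X_{t+1}+\big[n_t\epsilon(\rho-1)s^\circ+\delta RS_t\big]-\big[R\mathbf 1+h_{t+1}\big].$$

The first bracket dominates $c_0\mu N\hat x$, and the second is dominated by $C_0(1+\|h_{t+1}\|)\hat x$. This proves the claim by induction.

Let $\Lambda_j$ be the sum of $C_0(1+\|h_t\|)$ over block $j$. Given the past, its second moment is at most $CNT$. Its conditional mean is therefore at most $C\sqrt{NT}\le c_0\mu NT/2$. By Doob's inequality, with probability at least $1-Ct_*/N$,

$$\sum_{j\le k}\Lambda_j\le\tfrac12c_0\mu NTk+\tfrac14N\qquad\text{for all }k\le t_*/T.$$

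On this event, $n_t\ge N/2+c_0\mu Nt/2$ for all $t\le t_*$. So the policy stays active and $n_{t_*}\ge2N$. Since $X_{t_*}=0$, the lemma follows. ∎

**Proposition 2.** *For every $d$, the following hold.*

(a) *If $\epsilon>0$ is small and $\|z\|\ge C\epsilon^{-\nu}$, then $u_\epsilon(z)\ge1-C/(\epsilon\|z\|)$.*

(b) *Let the budget be $\beta_c$ and let $N$ be large. From any state dominating $Nx^*$, some policy reaches a state dominating $2Nx^*$, at a deterministic time of order $N^{1/\nu}$, with probability at least $\exp(-CN^{1-1/\nu})$.*

(c) *Let the budget be $\beta_c$, let $N$ be large, and let $\|z\|\ge n_0$. Some policy reaches a state dominating $Nx^*$, at a time at least $cN^{1/\nu}$, with probability at least $\exp(-CN^{1-1/\nu})$ if $\nu>1$, and at least $N^{-C}$ if $\nu=1$.*

*Proof.* From a large state $z$ we can select at least $c\|z\|$ individuals. Since $R$ is positive, Chebyshev's inequality gives

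$$\mathbb P_z\big(Z_1\succeq c\|z\|\hat x\big)\ge1-C/\|z\|.\tag{15}$$

For (a), follow this step by repeated use of Lemma 5 with $\delta=0$. The failure probabilities form a geometric series.

For (b), use Lemma 5 with $\epsilon=0$ and $\delta=(A_0/N)^{1/\nu}$. Since $\delta N\ge A_0$, the probability of doubling under $\mathbb P^\delta$ is at least $1/2$. By Lemma 6(d), its probability under $\mathbb P$ is at least $\frac14e^{-C\delta^2Nt_*}\ge\exp(-CN^{1-1/\nu})$.

For (c), use (15) to reach a fixed level at which (b) applies, and then double repeatedly. ∎

### 5.4. Completing the Proof

*Proof of Theorem 1.* Apply Lemma 2 and Proposition 1 with $N=c\epsilon^{-\nu}$, and let $t\to\infty$. For $V(z)\le N/4$, this gives $u_\epsilon(z)\le Ce^{-cN^b}$. Since $\nu b=1-1/d$, part 1 follows. Part 3 is Proposition 2(a). For part 2, use Proposition 2(c) with $N=C\epsilon^{-\nu}$, followed by Proposition 2(a).

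At $\epsilon=0$, apply Lemma 2 with $N=t^\nu$ and $\bar T\le Ct^{1/d}$. This gives $Q_t(z)\le Cf(z)\exp(-ct^{1-1/d})$. Proposition 2(c) with $N=Ct^\nu$ gives the matching lower bound. ∎

*Proof of Corollary 1.* The policy selects vectors within bounded distance of the ray through some $s^\epsilon\in\phi_\beta(x^\epsilon)$, where $\|x^\epsilon\|=1$ and $Rs^\epsilon=e^\alpha x^\epsilon$ with $\alpha\ge0$. We have

$$0\le\ell(x^\epsilon,s^\epsilon)=\epsilon\,p\cdot x^\epsilon-(e^\alpha-1)V(x^\epsilon),$$

so both $\alpha$ and this loss are $O(\epsilon)$. By (7), $s_L^\epsilon=O(\epsilon)$ and $s_H^\epsilon=(Rs^\epsilon)_H+O(\epsilon)$. Since $|M|=1$ and $I-R_{HH}$ is invertible, $s^\epsilon$ is within $O(\epsilon)$ of a multiple of $s^*$.

Every action of the policy therefore satisfies $s_H-V(Rs)x_H^*=O(\epsilon V(z)+1)$. By (7), $Y(z)=O(\ell+\epsilon V(z)+1)$. Thus any coordinate $\varphi$ of $Y$ satisfies (9) with $\omega=2$. Case 1 of Proposition 1 and Lemma 2 now apply to this policy. ∎

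## 6. Proof of Theorem 2

Here the relevant loss is the fractional part of the budget. We use powers of the value as test functions, with a bounded correction that accounts for the current fractional part and the current mixture.

For $g>1$, put $\theta=(g-1)/2$. Let $\bar r=(1-1/q)/2$. By (5), $g<\gamma$ if and only if $\theta\sigma_*^2<\bar r$. For small $\eta\ge0$, define

$$r_\eta(z)=\beta_c\,p\cdot z-\lfloor\beta_c\,p\cdot z+\eta\rfloor.$$

By Lemma 6(c), $\mathbb Er_\eta(Z_1)$ converges as $\|s\|\to\infty$. The limit is $\bar r$ if $q<\infty$ and $\eta<1/q$. It is $\bar r-\eta$ if $q=\infty$.

Let $\Upsilon\ge0$ be a bounded function, and put $f=(V+\Upsilon)^g$ and $n=V(Rs)$. For $x\ge-1$,

$$\big|(1+x)^g-1-gx-g\theta x^2\big|\le C(|x|^3+|x|^{g+3}).$$

Apply this with $x=(V(\zeta_1)+\Upsilon(Z_1))/n$. By Lemma 6(a), uniformly in $s$ as $n\to\infty$,

$$\mathbb Ef(Z_1)=n^g+gn^{g-1}\big[\mathbb E\Upsilon(Z_1)+\theta\sigma^2(s)/n+o(1)\big].\tag{16}$$

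In particular, if $N=V(z)\to\infty$ and $n=N+O(1)$, then

$$\frac{\mathbb Ef(Z_1)-f(z)}{gN^{g-1}}=n-N+\mathbb E\Upsilon(Z_1)-\Upsilon(z)+\frac{\theta\sigma^2(s)}N+o(1).\tag{17}$$

### 6.1. Upper Bounds

Fix $1<g<\gamma$. Consider the polytope of pairs $(z,s)$ with $s\in\phi_{\beta_c}(z)$ and $V(z)=1$. The maximum of $\sigma^2(s)$ on this polytope, subject to $Rs=z$, is $\sigma_*^2$. Linear programming duality and homogeneity give a multiplier $\psi$ such that

$$\sigma^2(s)+\psi\cdot(Rs-z)\le\sigma_*^2V(z)\qquad\text{for all }s\in\phi_{\beta_c}(z).\tag{18}$$

Fix a small $\eta>0$ with $\theta\sigma_*^2<\bar r-\eta$, and take

$$\Upsilon(z)=C_2-r_\eta(z)+\theta\,\frac{\psi\cdot z}{V(z)}.$$

The last term is read as zero at $z=0$, and $C_2$ is chosen so that $\Upsilon\ge1$.

Suppose that $\epsilon\,p\cdot z\le\eta$ and that $N=V(z)$ is large. Every feasible integer action has $\|s\|\le\lfloor\beta_cp\cdot z+\eta\rfloor$. Hence $n\le N-r_\eta(z)$ by (7). Also, $s$ is within distance $1$ of $\phi_{\beta_c}(z)$, so (18) holds up to an additive constant.

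By (16), $\mathbb Ef(Z_1)\le(n+C_3)^g$ for every action, with a constant $C_3$. If $n\le N-C_3-1$, this is at most $(1-1/N)f(z)$. Otherwise (17) applies. By the law of large numbers, $\mathbb E[\psi\cdot Z_1/V(Z_1)]=\psi\cdot Rs/N+o(1)$. The right side of (17) is therefore at most

$$-(\bar r-\eta)+\theta\,\frac{\sigma^2(s)+\psi\cdot(Rs-z)}N+o(1)\le-(\bar r-\eta)+\theta\sigma_*^2+o(1)\le-c.$$

We have shown that $\mathbb E_zf(Z_1)\le(1-c/V(z))f(z)$ whenever $N_0\le V(z)\le c/\epsilon$.

Apply Lemma 2 with $\bar T=1$ and $\kappa=c/N$. Taking $N=c/\epsilon$ gives $u_\epsilon(z)\le C(\epsilon\|z\|)^g$. Taking $\epsilon=0$ and $N=t/\ln^2t$ gives $Q_t(z)\le t^{-g+o(1)}$. Since $g<\gamma$ is arbitrary, both upper bounds follow. The first estimate also gives $N_\epsilon\ge c/\epsilon$, and Proposition 2(a) gives $N_\epsilon\le C/\epsilon$.

### 6.2. Lower Bounds

For $d=1$, the lower bounds follow from parts (c) and (a) of Proposition 2.

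Let $d=0$ and $g>\gamma$, and work at budget $\beta_c$. The relative interior of the optimal set of (2) is dense in that set. So we may choose $s^*$, still normalized by $V(x^*)=1$, with $\theta\sigma^2(s^*)>\bar r$. By Lemma 3, $B$ is a strict contraction on $\ker V$ in some norm $|\cdot|_*$. For a small $\eta>0$, let

$$\mathcal C=\{z:\ |z-V(z)x^*|_*\le\eta V(z)\}.$$

At an integer point $z\in\mathcal C$ with $N=V(z)$ large, select

$$s_j=\lfloor(\Gamma z)_j\rfloor\quad(j\ne m),\qquad s_m=\lfloor\beta_c\,p\cdot z\rfloor-\sum_{j\ne m}s_j.$$

Then $s=\Gamma z+O(1)$, $s_H=z_H$ and $s_L=0$. The action is feasible because the constraints on marginal types have slack of order $N$. By (7), $V(Rs)=N-r_0(z)$.

Take $\Upsilon=1-r_0$. For small $\eta$ and large $N$, the right side of (17) is at least

$$-\bar r+\theta\sigma^2(s^*)-C\eta+o(1)\ge c.$$

Since $Rs=Bz+O(1)$, we have $Z_1\in\mathcal C$ and $V_1\le2N$ unless $\|\zeta_1\|\ge cN$. By Lemma 6(a), the latter event contributes $o(1)$ to $\mathbb Ef(Z_1)$. Consequently, for some $N_0>1$,

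$$\mathbb E_z\big[f(Z_1);\ Z_1\in\mathcal C,\ V_1\le2V(z)\big]\ge f(z)\qquad(z\in\mathcal C,\ V(z)\ge N_0).\tag{19}$$

Fix an integer point $z_0\in\mathcal C$ with $V(z_0)\ge2N_0$, and start there. For a large $\bar N$, let $\tau$ be the exit time from $\mathcal C\cap\{N_0\le V<\bar N\}$. It is finite almost surely, since extinction in one step has probability bounded below on this set. By (19), the process $f(Z_t)\mathbf 1\{Z_t\in\mathcal C,\ V_t\le2\bar N\}$, stopped at $\tau$, is a bounded submartingale. Hence

$$(2N_0)^g\le(N_0+1)^g+(2\bar N+1)^g\,\mathbb P(Z_\tau\in\mathcal C,\ V_\tau\ge\bar N).$$

So the process reaches a state dominating $\bar Nx^*/2$ with probability at least $c\bar N^{-g}$.

By Proposition 2(c), applied with the original choice of $s^*$, every $z$ with $\|z\|\ge n_0$ leads with positive probability to a state dominating $z_0$. In particular, $n_0$ does not depend on $g$. Taking $\bar N=C/\epsilon$ and using Proposition 2(a) gives $u_\epsilon(z)\ge c\epsilon^g$. Taking $\bar N=Ct$ and using Proposition 2(b) once gives $Q_t(z)\ge ct^{-g}$. Letting $g\downarrow\gamma$ completes the proof. ∎

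## 7. Proof of Theorem 3

Independent Poisson offspring counts satisfy our assumption for every positive $R$ with $\rho>1$. It is therefore enough to construct the matrices. The claims for $d=0$ and $d=\infty$ follow from (6), by continuity near $R'$ and $R''$.

Fix a finite $d\ge1$. Let $H=\{1,\dots,d\}$, $K=d+1$ and $m_k=\binom dk$. Define a weighted shift $P$ on $\mathbb R^H$ by $Pe_k=(m_{k+1}/m_k)e_{k+1}$ for $k<d$, and $Pe_d=0$. Choose $\eta>0$ so small that $P+\eta\mathbf 1\mathbf 1^\top$ has spectral radius less than $1$. For a small $\beta>0$, put $y=(\beta,\dots,\beta,0)^\top$ and

$$R_{HH}=P+\eta\mathbf 1\mathbf 1^\top,\qquad R_{HK}=\frac{d\,e_1+\eta\mathbf 1}{1+\beta},\qquad R_{Kj}=\frac{1+y_j}\beta-2\sum_{i\in H}R_{ij}.$$

For small $\beta$, all entries are positive and $\rho\ge R_{KK}>1$. By construction, $R^\top(y+\beta\mathbf 1)=\mathbf 1+y$.

Let $s_K=1$ and $s_H=(I-R_{HH})^{-1}R_{HK}\succ0$. Then $(Rs)_H=s_H$ and $(Rs)_K>s_K$. After scaling, $s$ and $(\beta,y)$ are strictly complementary feasible solutions of (2). Hence $\beta_c=\beta$, the high types are those in $H$, and $M=\{K\}$.

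By (4), $\bar D=P-d\,e_1\mathbf 1^\top$. Its characteristic polynomial is

$$x^d\big(1+d\,\mathbf 1^\top(xI-P)^{-1}e_1\big)=x^d+\sum_{k=1}^dm_kx^{d-k}=(x+1)^d.$$

The vector $e_1$ is cyclic for $\bar D$. So $\bar D$ has a single Jordan block, of size $d$, with eigenvalue $-1$. ∎

## 8. Conclusions and Future Work

Near the critical budget, the growth rate says little about whether a population can go viral. Under our assumption, the instability order fixes the order of the critical mass and decides whether the survival probability is a power or has an essential singularity. A policy that holds the optimal mixture in every round can lose exponentially in survival probability.

Three questions remain. We have not determined the exact power when $d=1$; we expect it to solve a singular control problem for the mixture. The constants in the exponents of Theorem 1 are also unknown. Finally, with unequal selection costs the rounding loss becomes an integer programming gap, and formula (5) would have to change.

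## Appendix: Technical Preliminaries

**Lemma 6.** *Select an integer vector $s$ with $n=\|s\|\ge1$, and let $\zeta=Z_1-Rs$.*

(a) *For $\|\vartheta\|\le c$, we have $\mathbb Ee^{\vartheta\cdot\zeta}\le e^{C\|\vartheta\|^2n}$. Consequently, $\mathbb Ee^{c\|\zeta\|/\sqrt n}\le C$, and $\mathbb E\|\zeta\|^k\le C_kn^{k/2}$ for every $k\ge1$.*

(b) *For every complex linear functional $\varphi$ and every $w\in\mathbb C$, we have $\mathbb E|\varphi(\zeta)|^2\ge c\|\varphi\|^2n$ and $\mathbb E|w+\varphi(\zeta)|\ge c\|\varphi\|\sqrt n$.*

(c) *As $n\to\infty$, the law of $\beta_cp\cdot Z_1$ modulo $1$ converges to the uniform law on $q^{-1}\mathbb Z/\mathbb Z$, or on $\mathbb R/\mathbb Z$ if $q=\infty$.*

(d) *For small $\delta\ge0$, there are offspring laws with mean matrix $(1+\delta)R$ and uniformly bounded variances, whose process law $\mathbb P^\delta$ has the following property. If a policy selects at most $n$ individuals in each of $t$ rounds, then every event $E$ determined by those rounds satisfies $\mathbb P(E)\ge\mathbb P^\delta(E)^2e^{-C\delta^2nt}$.*

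*Proof.* (a) The logarithmic moment generating function of each centered $\xi_j$ is $O(\|\vartheta\|^2)$ near zero. Use independence, and then take $\vartheta$ with coordinates $\pm c/\sqrt n$.

(b) The first bound holds because the covariance matrices are positive definite. Together with the fourth moment bound and Hölder's inequality, it gives $\mathbb E|\varphi(\zeta)|\ge c\|\varphi\|\sqrt n$. By Jensen's inequality, $|w|\le\mathbb E|w+\varphi(\zeta)|$. Hence $\mathbb E|\varphi(\zeta)|\le2\mathbb E|w+\varphi(\zeta)|$.

(c) Let $k$ be an integer with $k\beta_cp\notin\mathbb Z^K$. The support of each $\xi_j$ contains $0$ and generates $\mathbb Z^K$, so $|\mathbb Ee^{2\pi ik\beta_cp\cdot\xi_j}|<1$. Thus the $k$th Fourier coefficient tends to zero as $n\to\infty$. All other Fourier coefficients equal $1$.

(d) Tilt the law of $\xi_j$ by the density $e^{\vartheta\cdot\xi_j}/\mathbb Ee^{\vartheta\cdot\xi_j}$. The derivative of the tilted mean at $\vartheta=0$ is the covariance matrix, which is invertible. So some $\vartheta=O(\delta)$ gives the required mean. The second moment of this density is at most $e^{C\delta^2}$. By successive conditioning, the likelihood ratio of the $t$ rounds has second moment at most $e^{C\delta^2nt}$. Apply the Cauchy–Schwarz inequality. ∎
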